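\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\mgap}{\mathrm{mgap}}

\title{Multiscale Block Coordinate DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For difference of convex (DC) problems with $n$ coordinate blocks, Maskan, Halvachi, Sra and Yurtsever proved that $K$ randomized block updates reduce a forward--backward gap to $O(n/K)$. We attain this rate for a stronger, multiscale gap, on which their method is no faster than $\sqrt{n/K}$. At the single point we return, the decrease that the convex surrogate allows within distance $\rho$ grows at most like $\rho^{2/3}$, for all $\rho$ at once; the earlier bound grows like $\rho$. The domain may be unbounded, and the nonseparable convex term may be nonsmooth. A lower bound for randomized first-order block methods matches our guarantee up to an absolute constant, for every H\"older exponent and every radius beyond the natural step length.
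\end{abstract}

\section{Introduction}

We study the DC program
\begin{equation}\label{eq:main}
\min_{x\in\M}\ \phi(x):=f(x)+g(x)-h(x),
\end{equation}
where $f,g,h$ are real-valued, lower semicontinuous and convex. The closed convex set $\M=\M_1\times\dots\times\M_n$ and the function $g(x)=\sum_i g_i(x_i)$ split over $n$ blocks of coordinates. We write $\nabla f$ and $\nabla h$ for fixed measurable subgradient selections on $\M$; neither function has to be differentiable. We fix a starting point $x^1\in\M$ and a positive number $\Delta\ge\phi(x^1)-\inf_\M\phi$.

The DC algorithm (DCA) \cite{tao} moves from $y$ to a minimizer of the convex majorant
\[
\hat\phi(x,y):=f(x)+g(x)-h(y)-\ip{\nabla h(y)}{x-y}.
\]
Maskan et al.\ \cite{bdca} introduced \textsc{Bdca}, which minimizes this surrogate over one random block per iteration. For $L$-smooth $f$, their main theorem gives
\begin{equation}\label{eq:old}
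\min_{k\le K}\E\big[\gap^L(x^k)\big]\le\frac{n\Delta}{K},
\end{equation}
where
\[
\gap^L(y):=\max_{x\in\M}\Big\{\ip{\nabla f(y)-\nabla h(y)}{y-x}+g(y)-g(x)-\tfrac L2\|x-y\|^2\Big\}.
\]
(For nonsmooth $h$ they state the bound for the best subgradient. Their proof gives it for the selected one.)

To see what \eqref{eq:old} certifies, consider the decrease that the surrogate still offers within distance $\rho$:
\[
P_y(x):=\phi(y)-\hat\phi(x,y),\qquad \omega(y,\rho):=\max\{P_y(x):x\in\M,\ \|x-y\|\le\rho\}.
\]
Put $\rho_0=\sqrt{n\Delta/(LK)}$. For $\rho\ge\rho_0$, the bound \eqref{eq:old} limits $\omega$ to order $(n\Delta/K)(\rho/\rho_0)$; see Remark~\ref{rem:linear}. We show that the same budget suffices for order $(n\Delta/K)(\rho/\rho_0)^{2/3}$, at one point and for all these radii together. Our contributions are as follows.
\begin{itemize}
\item We define a multiscale gap that is at least $\frac12\gap^L$, and give a randomized block method that reduces it to $O(n\Delta/K)$ with no logarithmic factor (Theorem~\ref{thm:main}). \textsc{Bdca} can remain at $\Omega(\Delta\sqrt{n/K})$ in this gap (Proposition~\ref{prop:bdca}).
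\item We dispense with smoothness of $f$. The same $\rho^{2/3}$ law holds for every H\"older exponent $\nu\in[0,1]$ of $\nabla f$, and only $\rho_0$ changes (Corollary~\ref{cor:holder}). This covers nonseparable Lipschitz terms, on which \textsc{Bdca} can stall.
\item We prove that no randomized first-order block method does better by more than a constant factor, even if it is tuned to a single radius (Theorem~\ref{thm:lower}).
\end{itemize}
Unlike \textsc{Bdca}, our method needs upper bounds on the block curvature constants. Its numerical constant is also much larger than the constant $1$ in \eqref{eq:old}.

\section{Related Work}

\subsection{Block Coordinate DC Methods}

Deng and Lan \cite{denglan} proved an $O(n/K)$ rate for a randomized proximal coordinate method, measured by a squared subgradient mapping. They also proposed ACPDC, which applies accelerated coordinate descent to the surrogate plus a proximal term of fixed weight. This is the closest algorithm to ours, and our subproblems are theirs. A fixed weight corresponds to one scale below. Our task is to control all scales at a common point for the price of one.

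Fatemi et al.\ \cite{fatemi} extended the $O(n/K)$ rate to objectives that are DC in each block separately, and to generalized smoothness. They measure a first-order residual and keep the convex component differentiable.

\subsection{The Full Surrogate Gap and EM}

Yurtsever and Sra \cite{cccp} showed that exact DCA reduces $\omega(y,\infty)$ at rate $O(1/K)$. Maskan, Hou, Sra and Yurtsever \cite{dcfw} reach accuracy $\epsilon$ in this gap with $O(\epsilon^{-2})$ Frank--Wolfe steps on compact domains, and Pokutta \cite{pokutta} studies adaptive inner stopping rules. For Expectation Maximization (EM) in exponential families, the gap is a Kullback--Leibler (KL) divergence, analyzed by Kunstner et al.\ \cite{kunstner}. The authors of \cite{bdca} note that their block analysis does not reach this gap for nonseparable $f$, and they suggest seeking a Bregman extension.

\subsection{Techniques Borrowed from Elsewhere}

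Our inner solver is APPROX, due to Fercoq and Richt\'arik \cite{approx}. Treating nonsmoothness as slack in a quadratic bound follows Devolder et al.\ \cite{dgn} and Nesterov \cite{universal}. Interleaving runs of geometrically growing length goes back to Luby et al.\ \cite{luby}; Fercoq and Qu \cite{fq} use such restarts for APPROX. Running an accelerated method until it yields either progress or approximate stationarity is familiar from Carmon et al.\ \cite{guilty}. The lower bound uses the smoothed maximum of Guzm\'an and Nemirovski \cite{gn}, together with randomly rotated chains \cite{ws,cdhs}.

\section{Multiscale Block Coordinate DCA}

We assume that there are $L_1,\dots,L_n>0$ and $\delta\ge0$ such that
\begin{equation}\label{eq:ass}
f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\frac{\kappa L_i}{2}\|x'-x\|^2+\frac{\delta}{\kappa}\qquad\text{for all }\kappa\ge1,
\end{equation}
whenever $x,x'\in\M$ differ only in block $i$. The setting of \cite{bdca} is covered with $\delta=0$ and $L_i\le L$. Nonsmooth examples appear in Section~\ref{sec:holder}. Write $\|x\|_L^2=\sum_iL_i\|x_i\|^2$.

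One \emph{unit of cost} pays for one block of $\nabla f$ and one proximal step for $g_i$ on $\M_i$. An evaluation of $f+g$, or of the whole vector $\nabla h$, costs $n$ units. Other arithmetic is not counted.

For an \emph{anchor} $y\in\M$ and a \emph{scale} $s\ge1$, define
\[
P_{y,s}(x):=P_y(x)-\frac{\|x-y\|_L^2}{2s^2},\qquad G_s(y):=\max_{x\in\M}P_{y,s}(x).
\]
The quantity $G_s(y)$ is nondecreasing in $s$. Since $\hat\phi$ majorizes $\phi$,
\begin{equation}\label{eq:descent}
P_{y,s}(x)\le\phi(y)-\phi(x),\qquad 0\le G_s(y)\le\phi(y)-\inf_\M\phi .
\end{equation}
Appendix~\ref{app:acd} describes the inner solver and proves the following estimate.

\begin{lemma}\label{lem:acd}
Let $s,r$ be positive integers, and put $e(x)=G_s(y)-P_{y,s}(x)$. From any $u\in\M$, the routine $\mathrm{ACD}_{s,r}$ spends $16r^2ns$ units and returns $u^+\in\M$ with
\[
\E[e(u^+)]\le\frac{e(u)}{32}+\frac{16ns\delta}{r^2}.
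\]
\end{lemma}

Fix a tolerance $\epsilon>0$, and let $\tau_r=2r/(r+1)$. \emph{Round $r$ at scale $s$} starts from $u^0=y$ and computes $u^k=\mathrm{ACD}_{s,r}(u^{k-1})$ for $k=1,\dots,r$, with fresh randomness. The round \emph{passes} if
\begin{equation}\label{eq:pass}
P_{y,s}(u^k)\ge\tau_r\,\epsilon s\quad\text{for some }k,
\end{equation}
and it then proposes the first such $u^k$. Algorithm~\ref{alg} schedules these rounds.

\begin{algorithm}[ht]
\caption{Multiscale Block Coordinate DC Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^1\in\M$, tolerance $\epsilon$, depth $J\in\{0,1,2,\dots\}\cup\{\infty\}$. Set $y=x^1$.
\STATE Begin an epoch: compute $\nabla h(y)$ and $f(y)+g(y)$.
\FOR{level $\ell=0,1,\dots,J$}
\STATE For each $j=0,\dots,\ell$, run round $\ell-j+1$ at scale $2^j$.
\STATE If any round passes, move $y$ to the proposal of the largest passing scale and go to line 2.
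\ENDFOR
\STATE \textbf{Output:} $y$.
\end{algorithmic}
\end{algorithm}

A random test can miss available progress, and there may be $\Delta/\epsilon$ epochs. Making every test reliable enough for a union bound would lose a logarithm against \eqref{eq:old}. We therefore retest a small scale only as the epoch grows long. This risks ending an expensive epoch with a small gain. The increasing thresholds $\tau_r$ make that outcome rare.

For a fixed budget $K$, we use the following \emph{budgeted version}. For $a=0,1,\dots$, let
\[
\epsilon_a=2^{16+a}\,n(\Delta/K+\delta).
\]
If $\epsilon_a\ge\Delta$, return $x^1$. Otherwise run Algorithm~\ref{alg} with tolerance $\epsilon_a$ and depth $\lceil\log_2(\Delta/\epsilon_a)\rceil$. Return its output if it finishes within $2^{15}n\Delta/\epsilon_a$ units; if not, abort it and proceed to $a+1$.

\subsection{Convergence Guarantees}

\begin{definition}
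The \emph{multiscale gap} at $y\in\M$ is $\displaystyle\mgap(y):=\sup_{s\ge1}G_s(y)/s$.
\end{definition}

\begin{lemma}\label{lem:gap}
For every $y\in\M$, the following hold.
\begin{enumerate}
\item[(a)] For all $x\in\M$, \ $P_y(x)\le\frac32\max\big\{\mgap(y),\ (\mgap(y)\,\|x-y\|_L)^{2/3}\big\}$.
\item[(b)] $\mgap(y)=0$ if and only if $y$ minimizes $\hat\phi(\cdot,y)$ on $\M$, that is, $y$ is a critical point with subgradient $\nabla h(y)$.
\item[(c)] If $f$ is $L$-smooth and all $L_i\le L$, then $\gap^L(y)\le2\,\mgap(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, for all $s\ge1$,
\begin{equation}\label{eq:alls}
P_y(x)\le s\,\mgap(y)+\frac{\|x-y\|_L^2}{2s^2}.
\end{equation}
For (a), take $s=\max\{1,(\|x-y\|_L^2/\mgap(y))^{1/3}\}$, or let $s\to\infty$ if the gap vanishes. Part (b) follows from (a) and $P_{y,s}\le P_y$.

For (c), let $\lambda(x)=\ip{\nabla f(y)-\nabla h(y)}{y-x}+g(y)-g(x)$. This function is concave and vanishes at $y$. Smoothness gives $P_{y,1}\ge\lambda-L\|\cdot-y\|^2$. Evaluating at $(x+y)/2$ yields
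\[
G_1(y)\ge\tfrac12\big(\lambda(x)-\tfrac L2\|x-y\|^2\big).
\]
Now maximize over $x$.
\end{proof}

\begin{remark}\label{rem:linear}
Since $P_y\le\lambda$, evaluating the definition of $\gap^L$ at $y+\alpha(x-y)$ gives
\[
P_y(x)\le\gap^L(y)/\alpha+\alpha L\|x-y\|^2/2\qquad(0<\alpha\le1).
\]
Hence $\omega(y,\rho)\le\gap^L(y)+\rho\sqrt{2L\,\gap^L(y)}$, which is the linear growth mentioned in the introduction.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg} with $J=\infty$ and a positive tolerance $\epsilon\ge2^{11}n\delta$. The anchor moves at most $\Delta/\epsilon$ times, and the expected cost up to its last move is at most $3600\,n\Delta/\epsilon$. The final anchor satisfies $\mgap(y)\le4\epsilon$ almost surely.
\item[(ii)] The budgeted version spends at most $K$ units. For an absolute constant $C$, its output satisfies
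\[
\E[\mgap(y)]\le C\,n\Big(\frac{\Delta}{K}+\delta\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) requires no knowledge of $\Delta$. With $\delta=0$, part (ii) and Lemma~\ref{lem:gap}(c) recover the rate \eqref{eq:old}. The proof rests on a comparison between late and immediate passes.

\begin{lemma}\label{lem:late}
Let $\epsilon\ge2^{11}n\delta$, and fix an anchor $y$ and an integer scale $s$. Let $R\in\{1,2,\dots,\infty\}$ be the first passing round. For each $r\ge1$,
\begin{equation}\label{eq:late}
G_s(y)\ge\tau_{r+1}\epsilon s\quad\Longrightarrow\quad\Pr[R>r]\le3\cdot8^{-r}\Pr[R=1].
\end{equation}
Moreover, whatever the value of $G_s(y)$,
\begin{equation}\label{eq:moment}
\E\big[2^{R-1};\,R<\infty\big]\le2\Pr[R=1].
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_s(y)$, and suppose that $G\ge\tau_{r+1}\epsilon s$. A point $u$ that misses the threshold of round $r$ satisfies
\[
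e(u)>\Big(1-\frac{\tau_r}{\tau_{r+1}}\Big)G=\frac{G}{(r+1)^2}\ge\frac{\epsilon s}{4r^2}.
\]
For such a point, $16ns\delta/r^2\le e(u)/32$, so Lemma~\ref{lem:acd} gives $\E[e(u^+)]\le e(u)/16$.

Let $A_k$ be the event that $u^0,\dots,u^k$ all miss the threshold. The event $A_0$ is certain, and $e(u^0)=G$. Therefore
\[
\E[e(u^k);A_k]\le\tfrac1{16}\E[e(u^{k-1});A_{k-1}]\le\dots\le16^{-k}G .
\]
It follows that round $r$ fails with probability at most $(r+1)^216^{-r}\le\frac94\,8^{-r}$. Since $G\ge\tau_2\epsilon s$, the same argument applies to round $1$, which fails with probability at most $4/16$. Thus $\Pr[R=1]\ge3/4$, and \eqref{eq:late} follows.

If instead $G<\tau_{r+1}\epsilon s$, round $r+1$ cannot pass. In both cases, $\Pr[R=r+1]\le3\cdot8^{-r}\Pr[R=1]$. This gives \eqref{eq:moment}, because $1+3\sum_{r\ge1}4^{-r}=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze Algorithm~\ref{alg} with an arbitrary depth $J$. By \eqref{eq:descent} and \eqref{eq:pass}, every move lowers $\phi$ by at least $\epsilon$. Hence there are at most $\Delta/\epsilon$ moves, and $G_s\le\Delta$ at every anchor.

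\emph{Cost of one epoch.} Round $r$ at scale $s$ costs at most $r(16r^2ns+n)\le17r^3ns$. Since $\sum_{r\ge1}r^32^{1-r}=52$, level $\ell$ costs at most $884\,n2^\ell$. Including its initial $2n$ units, an epoch that ends at level $\ell$ costs at most $1800\,n2^\ell$.

\emph{Progress pays for the cost.} Condition on the history at the start of an epoch, and imagine that all its rounds are sampled in advance. Let $R_j$ be the first passing round at scale $2^j$. These variables are independent. Put
\[
\Lambda=\min_{j\ge0}\,(j+R_j-1).
\]
The epoch ends with a move exactly when $\Lambda$ is finite and at most $J$, and it then ends at level $\Lambda$. The event $\{\Lambda\ge j\}$ depends only on $R_0,\dots,R_{j-1}$, so it is independent of $R_j$. Define
\[
p_j=\Pr[\Lambda\ge j]\,\Pr[R_j=1],\qquad S=\sum_{j\le J}2^jp_j .
\]
On $\{\Lambda\ge j,\ R_j=1\}$ with $j\le J$, the epoch ends at level $j$ and lowers $\phi$ by at least $\epsilon2^j$. These events are disjoint, so the expected decrease is at least $\epsilon S$. Summing over the epochs gives
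\begin{equation}\label{eq:sumS}
\E\sum_{\text{epochs}}S\le\frac{\Delta}{\epsilon}.
\end{equation}
An index attaining the minimum in $\Lambda$ satisfies $j\le\Lambda$. By independence and \eqref{eq:moment},
\[
\E[2^\Lambda;\text{ move}]\le\sum_{j\le J}2^j\Pr[\Lambda\ge j]\ \E[2^{R_j-1};R_j<\infty]\le2S .
\]
Thus the epochs that end with a move have total expected cost at most $3600\,n\Delta/\epsilon$.

\emph{Part (i).} Call $j$ \emph{bad} for $y$ if $G_{2^j}(y)\ge2\epsilon2^j$. Since $\tau_r<2$, \eqref{eq:late} shows that a bad index has $R_j<\infty$ almost surely. For $J=\infty$, the final anchor therefore has no bad index, almost surely. Rounding $s$ up to a power of two gives $\mgap(y)\le4\epsilon$.

\emph{Part (ii).} Let $\epsilon<\Delta$ and $J=\lceil\log_2(\Delta/\epsilon)\rceil$. The last epoch costs at most $3600\,n\Delta/\epsilon$, so the total expected cost is at most $7200\,n\Delta/\epsilon$. Scales $s>2^J$ satisfy $G_s/s\le\epsilon$. Rounding the other scales up to powers of two, we get at every anchor
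\[
\mgap(y)\le4\epsilon+\sum_{j\le J,\ j\text{ bad}}2\Delta\,2^{-j}.
\]
If $j$ is bad, then by \eqref{eq:late} the conditional probability that this anchor is returned is at most
\[
\Pr[\Lambda\ge j]\,\Pr[R_j>J-j+1]\le\tfrac12\,8^{j-J}p_j .
\]
Using $4^j\le2^J2^j$ and \eqref{eq:sumS}, the output satisfies
\[
\E[\mgap(y)]\le4\epsilon+\Delta\,8^{-J}\,\E\sum_{\text{epochs}}\sum_{j\le J}4^jp_j
\le4\epsilon+\frac{\Delta^2}{4^J\epsilon}\le5\epsilon .
\]

In the budgeted version, the cost limits sum to at most $2^{16}n\Delta/\epsilon_0\le K$. By Markov's inequality, each attempt is aborted with conditional probability at most $7200/2^{15}<1/4$. If $\epsilon_a\ge\Delta$, then $\mgap(x^1)\le\epsilon_a$. Hence
\[
\E[\mgap(y)]\le\sum_{a\ge0}4^{-a}\cdot5\epsilon_a=10\epsilon_0. \qedhere
\]
\end{proof}

\subsection{Guarantees without Smoothness}\label{sec:holder}

Call $f$ \emph{block $(\nu,H)$-H\"older}, for $\nu\in[0,1]$ and $H>0$, if
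\[
\|\nabla_if(x')-\nabla_if(x)\|\le H\|x'-x\|^\nu
\]
whenever $x,x'\in\M$ differ only in block $i$. The case $\nu=0$ includes every convex function with bounded subgradients. \textsc{Bdca} need not converge on this class. For $f=2|x_1-x_2|$, $g=0$ and $h=x_1+x_2$ on $[0,1]^2$, it never leaves the noncritical point $0$.

\begin{corollary}\label{cor:holder}
Let $f$ be block $(\nu,H)$-H\"older, and put
\begin{equation}\label{eq:rho}
\rho_0=\sqrt n\,\Big(\frac{\Delta}{HK}\Big)^{1/(1+\nu)} .
\end{equation}
Run the budgeted version with $\delta=\Delta/K$ and $L_i=n\delta/\rho_0^2$. Then, for an absolute constant $C'$,
\[
\E\Big[\sup_{\rho\ge\rho_0}\frac{\omega(y,\rho)}{(\rho/\rho_0)^{2/3}}\Big]\le C'\,\frac{n\Delta}{K}.
\]
\end{corollary}

\begin{proof}
Integrating along a block segment of length $t$ bounds the linearization error of $f$ by $Ht^{1+\nu}/(1+\nu)$. Our choices give $H=L_i^{(1+\nu)/2}\delta^{(1-\nu)/2}$. For $\kappa\ge1$, the weighted AM--GM inequality yields
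\[
Ht^{1+\nu}\le(\kappa L_it^2)^{\frac{1+\nu}2}(\delta/\kappa)^{\frac{1-\nu}2}\le\frac{1+\nu}{2}\,\kappa L_it^2+\frac{1-\nu}{2}\cdot\frac{\delta}{\kappa}.
\]
So \eqref{eq:ass} holds, and $Z=\mgap(y)/(n\delta)$ has $\E Z\le2C$. By Lemma~\ref{lem:gap}(a), the supremum is at most $\frac32n\delta\max\{Z,Z^{2/3}\}\le\frac32n\delta(1+Z)$.
\end{proof}

\begin{remark}
On a bounded domain, taking $\rho$ at least the diameter bounds the full surrogate gap of \cite{cccp}. The resulting rate in $K$ is $K^{-(1+3\nu)/(3+3\nu)}$. It holds for nonseparable $f$, and the method does not use the diameter.
\end{remark}

\section{Consequences for Block EM}

For $N$ observations from an exponential family $p_\theta$ with latent variables, the negative log-likelihood has the form $f-h$. Here $f$ is $N$ times the log-partition function, and computing $\nabla h$ is the E-step; see \cite[Section~4]{bdca}. As there, let $f$ be smooth, $g=0$ and $\M=\R^m$.

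Suppose the full EM update $\theta^+$ from $\theta$ exists. Then $\nabla f(\theta^+)=\nabla h(\theta)$, and so
\[
P_\theta(\theta^+)=f(\theta)-f(\theta^+)-\ip{\nabla f(\theta^+)}{\theta-\theta^+}=N\,\mathrm{KL}(p_{\theta^+}\|p_\theta).
\]
Lemma~\ref{lem:gap}(a) therefore bounds the KL length of the full EM step, although the algorithm never computes that step. Under a growth condition, the bound has order $1/K$.

\begin{corollary}
Suppose that, for some $\mu\in(0,1]$, every $\theta$ in the initial sublevel set has an EM update with $P_\theta(\theta^+)\ge\frac\mu2\|\theta^+-\theta\|_L^2$. The budgeted version uses at most $K/n$ E-steps and, without knowing $\mu$, returns $\theta$ with
\[
\E\big[N\,\mathrm{KL}(p_{\theta^+}\|p_\theta)\big]\le C\sqrt{\frac8\mu}\;\frac{n\Delta}{K}.
\]
\end{corollary}

\begin{proof}
Each E-step costs $n$ units. With $s=\sqrt{2/\mu}$, inequality \eqref{eq:alls} gives $P_\theta(\theta^+)\le s\,\mgap(\theta)+\frac12P_\theta(\theta^+)$. Apply Theorem~\ref{thm:main}(ii) with $\delta=0$.
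\end{proof}

For $L_i=L$, the same argument based on \eqref{eq:old} and Remark~\ref{rem:linear} gives a factor of order $1/\mu$ in place of $1/\sqrt\mu$.

\section{Lower Bounds}

We first show that no sharper analysis of \textsc{Bdca} could give Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:bdca}
For all $K\ge n\ge2$, there is an instance with $2$-smooth $f$ and $\Delta=\phi(x^1)-\min_\M\phi$ on which \textsc{Bdca}, under any order of blocks, satisfies
\[
\mgap(x^k)\ge\frac{\Delta}{24}\sqrt{\frac nK}\qquad(k=1,\dots,K+1).
\]
This holds for any weights $L_i\in[1,2]$.
\end{proposition}

\begin{proof}
Let $p=\lfloor n/2\rfloor$ and $b=2K/p\le6K/n$. Use scalar blocks, $\M=[0,b]^n$, $x^1=0$, $g=0$, and
\[
f(x)=\tfrac12\sum_{c=1}^p(x_{2c-1}-x_{2c})^2,\qquad h(x)=\sum_{i\le2p}x_i .
\]
The point $x_\star=(b,\dots,b)$ is optimal, and $\Delta=4K$. An update within a pair sets one coordinate to its partner's value plus one, capped at $b$. It raises the pair's maximum by at most one, so $h(x^k)\le2K$.

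Since $h$ is linear, $P_{x^k}(x_\star)=\phi(x^k)-\phi(x_\star)\ge2K$. Also $\|x_\star-x^k\|_L^2\le72K^2/n$. For $s=6\sqrt{K/n}$ we obtain $G_s(x^k)\ge K$, which proves the claim.
\end{proof}

A \emph{first-order block method} knows $g$ and $\M$, and may use arbitrary computation and randomness. At points of $\M$ it may query one block of $\nabla f$ and $\nabla h$ for one unit, or the values of $f$ and $h$ for $n$ units. It outputs any point of $\M$. This class contains our method and proximal coordinate methods. It does not include exact minimization of $f$ over a block as an oracle.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$, $H,\Delta>0$ and $K\ge n\ge1$. Let $\rho_0$ be given by \eqref{eq:rho}, and let $\rho_0\le\rho\le(K/n)^{3/2}\rho_0$. In sufficiently large dimension, every first-order block method with budget $K$ has an instance of \eqref{eq:main} such that
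\begin{itemize}
\item $f$ is block $(\nu,H)$-H\"older, $\phi(x^1)-\min_\M\phi\le\Delta$, and $\M$ has diameter at most $\rho$;
\item with probability at least $1/2$, the output satisfies
\[
\omega(y,\rho)\ge c\,\frac{n\Delta}{K}\Big(\frac{\rho}{\rho_0}\Big)^{2/3}.
\]
\end{itemize}
The function $h$ is finite on the whole space, and the bound holds for every choice of its subgradient at $y$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. At the largest permitted radius the bound equals $c\Delta$, while our output always has $\omega\le\Delta$. Together with this trivial cap, Corollary~\ref{cor:holder} is therefore optimal at every $\rho\ge\rho_0$.

\section{Conclusions}

Up to a constant factor, the budget that makes the forward--backward gap small also gives optimal control of the DC surrogate at every larger radius. One output point serves all radii, and the nonseparable convex term need not be smooth. We have not optimized the constants or tested the method numerically. We leave open whether the guarantee can be attained without knowing the block constants $L_i$.

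\appendix

\section{Proof of Lemma~\ref{lem:acd}}\label{app:acd}

We follow the analysis of APPROX \cite{approx}, keeping track of the slack in \eqref{eq:ass}. Maximizing $P_{y,s}$ amounts to minimizing $F=f+\psi$ over $\M$, where
\[
\psi(x)=g(x)-\ip{\nabla h(y)}{x}+\frac{\|x-y\|_L^2}{2s^2}
\]
is block separable. Let $x^*$ be the minimizer. Then $e(x)=F(x)-F(x^*)\ge\|x-x^*\|_L^2/(2s^2)$ on $\M$.

\emph{The routine.} Set $\kappa=r^4$, $t=16r^2ns$, $\theta_k=2/(k+2n)$ and $x^0=z^0=u$; these iterates are local to this appendix. For $k=0,\dots,t-1$, define
\[
w^k=(1-\theta_k)x^k+\theta_kz^k,\qquad
\tilde z=\operatorname*{argmin}_{z\in\M}\Big\{\ip{\nabla f(w^k)}{z}+\psi(z)+\frac{\kappa n\theta_k}{2}\|z-z^k\|_L^2\Big\}.
\]
Draw $i$ uniformly, and obtain $z^{k+1}$ from $z^k$ by replacing block $i$ with $\tilde z_i$. Only this block of $\tilde z$ is computed, at a cost of one unit. Set $x^{k+1}=w^k+n\theta_k(z^{k+1}-z^k)$. The output is $u^+=x^t$.

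\emph{Feasibility.} We have
\[
x^{k+1}=(1-\theta_k)x^k-(n-1)\theta_kz^k+n\theta_kz^{k+1}.
\]
By induction, $x^k$ is a convex combination of $z^0,\dots,z^k$ with weight at least $n\theta_k$ on $z^k$. Indeed, $n\theta_0=1$, the new weight on $z^k$ is at least $\theta_k(1-n\theta_k)\ge0$, and $n\theta_k\ge n\theta_{k+1}$. So all iterates lie in $\M$.

Let $\Psi_k$ be the same combination of $\psi(z^0),\dots,\psi(z^k)$. Put $e_k=f(x^k)+\Psi_k-F(x^*)$. Then $e_k\ge e(x^k)\ge0$ and $e_0=e(u)$.

\emph{One step.} Drop the index $k$ from $\theta,w,z$, and let $\E_k$ average over the current block. The recursion for the weights and \eqref{eq:ass} give
\begin{align*}
\E_k\Psi_{k+1}&=(1-\theta)\Psi_k+\theta\psi(\tilde z),\\
\E_kf(x^{k+1})&\le f(w)+\theta\ip{\nabla f(w)}{\tilde z-z}+\tfrac{\kappa n\theta^2}{2}\|\tilde z-z\|_L^2+\delta/\kappa .
\end{align*}
Strong convexity of the problem defining $\tilde z$ gives
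\[
\ip{\nabla f(w)}{\tilde z-x^*}+\psi(\tilde z)-\psi(x^*)+\tfrac{\kappa n\theta}{2}\|\tilde z-z\|_L^2
\le\tfrac{\kappa n\theta}{2}\big(\|x^*-z\|_L^2-\|x^*-\tilde z\|_L^2\big).
\]
With $d_k=\|x^*-z^k\|_L^2$, the last bracket equals $n(d_k-\E_kd_{k+1})$. Convexity of $f$ gives
\[
f(w)+\theta\ip{\nabla f(w)}{x^*-z}\le(1-\theta)f(x^k)+\theta f(x^*).
\]
Combining these relations and dividing by $\theta_k^2$, we obtain
\[
\E_k\Big[\frac{e_{k+1}}{\theta_k^2}+\frac{\kappa n^2}{2}d_{k+1}\Big]\le\frac{1-\theta_k}{\theta_k^2}\,e_k+\frac{\kappa n^2}{2}d_k+\frac{\delta}{\kappa\theta_k^2}.
\]
This telescopes, since $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge1$. Using $\theta_0=1/n$, $\theta_{t-1}\le2/t$ and $d_0\le2s^2e_0$, we conclude that
\[
\E e_t\le\frac{4n^2(1+\kappa s^2)}{t^2}\,e_0+\frac{t\delta}{\kappa}\le\frac{e_0}{32}+\frac{16ns\delta}{r^2}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

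Each block will contain $T$ hidden chains of length $N$. The function $h$ reveals the start of a chain only after the preceding chain has been traversed. Set
\[
s=(\rho/\rho_0)^{2/3}\in[1,K/n],\qquad N=\lceil s\rceil\le2s,\qquad T=\Big\lceil\frac{4K}{ns}\Big\rceil\le\frac{5K}{ns}.
\]

\subsection{Construction of One Block}

The variable $x=(\xi^1,\xi^2,\xi^3)\in\R^{3d}$ ranges over the ball of radius $3\sqrt N$ about the starting point $0$. Let $\sigma=6\sqrt T$. For $j=1,\dots,T$, introduce linear forms $w^j_0,\dots,w^j_N,a_j$ as follows:
\begin{itemize}
\item $a_j$ is $\sigma$ times the coordinate of $\xi^1$ along a unit direction;
\item $w^j_0$ and $w^j_N$ are coordinates of $\xi^2$ along unit directions;
\item $w^j_t$, for $0<t<N$, are coordinates of $\xi^3$ along unit directions.
\end{itemize}
All directions are mutually orthogonal. The function $g(x)=\frac{\sigma^2}{2}\|\xi^1\|^2+\frac12\|\xi^2\|^2$ does not depend on them, and it satisfies
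\begin{equation}\label{eq:g}
g\ge\tfrac12\sum_j\big(a_j^2+(w_0^j)^2+(w_N^j)^2\big).
\end{equation}

Put $\gamma=1/(1000N)$ and $\eta=\gamma/8$, and define
\[
f^\circ=\max_{j,\ 0\le t\le N}(w^j_0-w^j_t),\qquad \tilde f=\max_{j,\ 0\le t\le N}(w^j_0-w^j_t-t\gamma).
\]
Let $f(x)=\min_{x'}\{\tilde f(x')+\|x'-x\|^2/(2\eta)\}$ be the Moreau envelope of $\tilde f$ on $\R^{3d}$. The function $\tilde f$ is nonnegative, convex and $\sqrt2$-Lipschitz. Hence $f$ has the same three properties, is $1/\eta$-smooth, and satisfies $\tilde f-\eta\le f\le\tilde f$. Consequently,
\begin{equation}\label{eq:f}
0\le f^\circ-f\le\tfrac1{500},\qquad\|\nabla f(x)-\nabla f(x')\|\le8000N^\nu\|x-x'\|^\nu .
\end{equation}

Let $h$ be the maximum of the affine \emph{pieces} $U_1,V_1,W_1,\dots,U_T,V_T,W_T,U_{T+1}$, listed in this order, where
\[
U_j=\sum_{l<j}(6a_l-1),\qquad V_j=U_j+2w^j_0+\tfrac12,\qquad W_j=U_j+2w^j_0+w^j_N+3a_j .
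\]
The oracle selects the gradient of the first active piece. We have $\phi(0)=-\frac12$. Completing squares in \eqref{eq:g} gives $\phi\ge g-h\ge-18T-\frac12$. So the initial suboptimality is at most $18T$.

\begin{lemma}\label{lem:large}
Suppose that $U_{T+1}$ is not active at $y$. For every $v\in\partial h(y)$, there is a feasible point at which $f+g-\ip v\cdot$ is at least $1/150$ below its value at $y$.
\end{lemma}

\begin{proof}
To each piece $q$ assign a point $x_q$ in the span of the directions. For a piece with index $j$, set $a_l=6$ for $l<j$. For $V_j$, also set every $w^j_t$ to $1$. For $W_j$, also set every $w^j_t$ to $3/2$ and $a_j$ to $3$. All other coordinates vanish. These points are feasible, since $\|x_q\|^2\le1+\frac94(N+1)\le9N$.

For $q=U_j,V_j,W_j$, the vector $\nabla q-\nabla g(x_q)$ equals $0$, $1$ and $\frac12$ times $\nabla(w^j_0-w^j_N)$, respectively. It therefore lies in $\partial f^\circ(0)$.

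Write $v=\sum_q\pi_q\nabla q$ as a convex combination over the pieces active at $y$, and set $\bar x=\sum_q\pi_qx_q$. Every chain is constant at $\bar x$, so $\partial f^\circ(\bar x)=\partial f^\circ(0)$. As $\nabla g$ is linear, $v-\nabla g(\bar x)\in\partial f^\circ(\bar x)$. Since $g$ is a quadratic form, it follows that
\begin{equation}\label{eq:breg}
(f^\circ+g)(y)-(f^\circ+g)(\bar x)-\ip{v}{y-\bar x}\ge g(y-\bar x).
\end{equation}

Let $q$ be the first piece with $\pi_q>0$, and let $q^+$ be the next piece in the list. The difference $q^+-q$ is one of
\[
2w^j_0+\tfrac12,\qquad w^j_N+3a_j-\tfrac12,\qquad3a_j-2w^j_0-w^j_N-1 .
\]
By substitution, it is at least $\frac12$ at $x_q$ and at the point assigned to every later piece. It is thus at least $\frac12$ at $\bar x$. At $y$ it is nonpositive, because $q$ is active there.

The coefficient vector of $q^+-q$ has squared norm at most $14$. Cauchy--Schwarz and \eqref{eq:g} therefore give $g(y-\bar x)\ge1/112$. By \eqref{eq:f} and \eqref{eq:breg}, the required decrease is at least $1/112-1/500>1/150$.
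\end{proof}

\subsection{What a Query Reveals}

List the $M=T(N+2)$ linear forms in the order $w^1_0,\dots,w^1_N,a_1,w^2_0,\dots,a_T$. Call a point \emph{$k$-quiet} if all forms after the first $k$ have absolute value at most $\eta$ there. The \emph{$k$-truncated} instance omits from $\tilde f$ and $h$ every piece that involves a form after the first $k$.

\begin{lemma}\label{lem:quiet}
At a $k$-quiet point, the values and selected subgradients of $f$ and $h$ agree with those of the $(k+2)$-truncated instance. If $k\le M-2$, then $U_{T+1}$ is not active there.
\end{lemma}

\begin{proof}
We may assume $k\le M-2$, since otherwise nothing is omitted. In an omitted piece $w_0^j-w_t^j-t\gamma$ of $\tilde f$, we have $t\ge1$, and both $w^j_{t-1}$ and $w^j_t$ come after position $k$. Within distance $2\eta$ of the point, this piece minus its predecessor equals
\[
w^j_{t-1}-w^j_t-\gamma\le(2+2\sqrt2)\eta-\gamma<0 .
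\]
So $\tilde f$ agrees with its truncation on that ball. The minimizers defining the two envelopes lie within distance $\sqrt2\eta$ of the point, and hence coincide. The envelopes therefore have the same value and gradient at the point.

For $h$, let $j$ be the first index such that $w^j_N$ comes after position $k$. Then $W_j-V_j\le4\eta-\frac12<0$. Every piece with index greater than $j$ is at most $U_j-\frac12+12\eta<U_j$. Thus only the pieces up to $V_j$ can be active, and they involve only the first $k+2$ forms.
\end{proof}

\subsection{Random Directions and Rescaling}

Take the direct sum of $n$ copies of this construction, one per block. In each of the $3n$ factors $\R^d$, choose the directions as an independent, uniformly random orthonormal frame. Let a query to block $i$ also return the values of that block's summands of $f$ and $h$. A full value query can then be replaced by $n$ block queries.

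Simulate the method, answering its $k$th query to each block from the $2k$-truncated instance of that block. Regard the first $2k$ directions of the block as revealed at that time. Each query point, and the output, is a function of the random seed and the directions already revealed. Given these, each unrevealed direction is uniform on the unit sphere of a subspace of dimension at least $d-M$. The corresponding form thus has conditional second moment at most $9N\sigma^2/(d-M)$ at the chosen point.

Apply Chebyshev's inequality and a union bound over at most $(K+n)M$ events. For large enough $d$, the following holds with probability at least $1/2$: whenever a block has received $k$ queries, its next query point, or its part of the output, is $2k$-quiet. On this event, Lemma~\ref{lem:quiet} shows by induction that the simulation coincides with the true run.

At least $n/2$ blocks receive at most $2K/n$ queries. Since $4K/n\le TN\le M-2$, the last piece of $h$ is inactive at the output in each of these blocks. Apply Lemma~\ref{lem:large} in each of them, and leave the other blocks unchanged. This gives a feasible surrogate decrease of at least $n/300$, for every subgradient of $h$. By averaging, some fixed choice of directions has this property with probability at least $1/2$ over the method's seed.

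Finally, carry out the argument in rescaled units, with lengths multiplied by $\beta$ and function values by $\alpha$, where
\[
\beta=\frac s9\Big(\frac{\Delta}{HK}\Big)^{1/(1+\nu)},\qquad\alpha=10^{-7}\,\frac{s\Delta}{K}.
\]
The diameter is $6\beta\sqrt{nN}\le s^{3/2}\rho_0=\rho$. The initial suboptimality is at most $18Tn\alpha\le\Delta$. By \eqref{eq:f}, the block H\"older constant is at most
\[
8000N^\nu\alpha\beta^{-1-\nu}\le8000\cdot2\cdot81\cdot10^{-7}H<H .
\]
The surrogate decrease is at least $\alpha n/300=c\,(n\Delta/K)\,s$, with $c=10^{-7}/300$. \qed

\end{document}
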